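\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Walking:\\
Sleeping Regret versus Global Regret in Random Walk Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a learner that walks on a graph with $N$ nodes for $T$ rounds and sees only the cost of the node it visits. In random walk learning, this node sampling problem has been modeled as a sleeping multi-armed bandit whose available arms are the neighbors of the current node. The resulting sleeping regret compares each step with the other steps available from the same place. It does not measure the global regret, that is, the gap to the best stationary walk.

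We ask whether one walk can be optimal for both regrets. For adversarial costs the answer is no on every connected graph that is not complete, and we determine the trade-off. Let $\alpha$ be the independence number. If the sleeping regret must be at most $s$, then the optimal global regret is $\tilde\Theta(T\sqrt{\alpha/s})$, for every $s$ between $\mathrm{poly}(N)\sqrt T$ and $\alpha^{1/3}T^{2/3}$. On a fixed graph, a sleeping regret of order $\sqrt T$ therefore comes with a global regret of $\tilde\Theta(T^{3/4})$. Without the constraint, the optimal global regret is $\tilde\Theta(\sqrt{NT}+\alpha^{1/3}T^{2/3})$ for all $T\ge N$.

One algorithm attains all these rates. It combines short tours that simulate independent sampling with a reversible random walk anchored at a node. Its analysis uses a perturbation bound for time-varying Markov chains that needs no assumption on mixing.
\end{abstract}

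\section{Introduction}
\subsection{Overview and Motivation}

\IEEEPARstart{R}{andom} walk learning trains a model by moving it along the edges of a network and updating it at each node it reaches. When the nodes hold different data, some visits are more useful than others, and the walk must find out which ones as it goes. Ayache, Dassari and El Rouayheb~\cite{walk} proposed to treat this as a sleeping multi-armed bandit (MAB). The arms are the nodes, the cost of an arm measures the variance of its local gradient, and every arm that is not adjacent to the current node is asleep.

\vspace{1em}
\noindent{\bf Local vs.\ Global Benchmarks.}
The stated aim in~\cite{walk} is to compete with the optimal random walk. The quantity that is formalized is the sleeping regret, whose benchmark must choose among the neighbors of the learner's own position. The two can be far apart. On a path of three nodes with costs $\frac12,1,0$, a learner that stays at the first node has no sleeping regret, yet it loses $T/2$ to the third node. This happens because the learner itself determines which arms are asleep.

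\vspace{1em}
\noindent{\bf One Walk for Both Benchmarks.}
Both guarantees are useful. A small global regret says that the walk has found the right part of the network. A small sleeping regret says that no node would have done much better, on the next step, by always forwarding to one fixed neighbor. We ask: \emph{if a walk keeps the $\mathcal O(\sqrt T)$ sleeping regret sought in~\cite{walk}, how close can it come to the best walk, and which property of the graph decides this?}

The two goals call for different behavior. To compare distant nodes, the walk must cross the nodes between them, and each crossing may add to the sleeping regret. This suggests long batches with little movement. A sleeping regret of order $\sqrt T$, however, requires the walk to follow local improvements quickly, and these can lead it away from the best node. It is not clear in advance that such a walk can have sublinear global regret at all.

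\subsection{Contribution}
Our results hold on every connected graph that is not complete. We write $\alpha$ for its independence number, and $\tilde\Theta$ hides logarithmic factors.
\begin{itemize}
\item We determine the trade-off between the two regrets. Under a budget $s$ on the sleeping regret, with $\mathrm{poly}(N)\sqrt T\le s\le\alpha^{1/3}T^{2/3}$, the optimal global regret is $\tilde\Theta(T\sqrt{\alpha/s})$ (Theorem~\ref{thm:frontier}).
\item We show that the minimax global regret is $\tilde\Theta(\sqrt{NT}+\alpha^{1/3}T^{2/3})$ for all $T\ge N$ (Theorem~\ref{thm:minimax}). Reductions to switching costs give $N^{1/3}T^{2/3}$.
\item We prove that a slowly and adaptively changing reversible walk keeps its probability flows nearly balanced, however slowly it mixes (Lemmas~\ref{lem:perturb} and~\ref{lem:run}). This lets the walk compete with a distant node without making special trips back to it.
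\end{itemize}
The main new work is in the upper bounds. The lower bounds adapt the construction of Dekel, Ding, Koren and Peres~\cite{ddkp}.

\subsection{Prior Work}

\noindent{\bf Bandits that Walk on a Graph.}
With independent and identically distributed costs, the global regret is $\tilde{\mathcal O}(\sqrt{NT})$ up to lower order terms~\cite{zjl}. Stochastic costs on evolving graphs are studied in~\cite{flicker}. With adversarial costs, the problem is a deterministic Markov decision process (MDP). For these, regret of order $T^{3/4}$~\cite{adt} and then $T^{2/3}$~\cite{dh} was obtained against the larger class of deterministic policies, with factors polynomial in the size of the MDP. These works do not consider sleeping regret.

\vspace{1em}
\noindent{\bf Switching Costs.}
With a unit cost for each change of arm, the minimax regret is $\tilde\Theta(N^{1/3}T^{2/3})$~\cite{ddkp}. General metrics are treated in~\cite{klm}. Charging every hop in this way cannot give a rate below $N^{1/3}T^{2/3}$, up to logarithms. With a budget of $s$ switches, the rate is $\tilde\Theta(T\sqrt{N/s})$~\cite{ddkp,at}. Our trade-off has the same shape, but those algorithms do not apply: a switching budget can be met by standing still, while a budget on sleeping regret cannot. Independence and domination numbers also govern bandits with feedback graphs~\cite{ms,amm,price}, where the edges give extra observations and do not restrict movement.

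\vspace{1em}
\noindent{\bf Sleeping and Local Regret.}
Sleeping bandits are studied in~\cite{kns,sgv}, with benchmarks that take the available sets as given. The notion closest to the sleeping regret of a walk is the local swap regret of Bowling and Zinkevich~\cite{bz}. Their learner has full information and may jump anywhere. It samples from the stationary distribution of a chain that returns to a root, and our anchored walk uses a similar distribution. Fixed points of this kind are standard for internal regret~\cite{sl,bm}. Arora et al.~\cite{admm} show that external regret and policy regret can be incompatible against an adversary with memory. In our setting the costs are fixed in advance, both regrets can be sublinear, and the conflict is between their rates.

\vspace{1em}
\noindent{\bf Time-Varying Markov Chains.}
Comparing a slowly changing chain with frozen copies of itself is a standard step for online MDPs, where it is combined with a uniform mixing assumption~\cite{ekm}. We have no such assumption, since exponential weights can make transition probabilities arbitrarily small. We use the Markov chain tree theorem~\cite{tree} to control stationary distributions, as Chen and Peng~\cite{cp} do for swap regret.

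\subsection{Organization}
Section~\ref{sec:setup} defines the model. Sections~\ref{sec:tours} and~\ref{sec:anchor} describe the two parts of the algorithm. Section~\ref{sec:main} combines them and states the theorems. Section~\ref{sec:outline} lists the steps of the proof, and Section~\ref{sec:examples} gives examples. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Network Model.}
The network is a known undirected graph $\mathcal G(V,E)$ with $N$ nodes and a self-loop at every node. The set $\Nb(i)$ consists of $i$ and its neighbors. The independence number $\alpha$ is the largest number of distinct, pairwise non-adjacent nodes. The learner starts at a given node $X_0$. In round $t=1,\dots,T$, it moves to a node $X_t\in\Nb(X_{t-1})$, possibly at random.

\begin{assumption}\label{ass:graph}
The graph is connected and not complete, so that $\alpha\ge2$ and $N\ge3$. The horizon $T\ge N$ is known.
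\end{assumption}

\subsection{Cost Model.}
In round $t$ the learner pays and observes $c_t(X_t)$, and it observes nothing else.

\begin{assumption}\label{ass:cost}
The cost vectors $c_1,\dots,c_T\in[0,1]^V$ are arbitrary, but they are fixed before the walk starts.
\end{assumption}

The costs in~\cite{walk} depend on the model being trained. We study the node sampler on its own and make no claim about the convergence of that model. Some restriction like Assumption~\ref{ass:cost} is necessary. To see this, take non-adjacent nodes $u,u'$. Let each of them cost $1$ if the learner was there in the previous round and $0$ otherwise, and let all other nodes cost $1$. The learner pays at least $(T-1)/2$, and it pays at least as much as $u$ and $u'$ together. It therefore loses $(T-1)/4$ to one of them.

\subsection{Learning Objective.}
A \emph{policy} is a map $\pi$ with $\pi(i)\in\Nb(i)$ for all $i\in V$.

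\begin{defn}[Sleeping and Global Regret]
The sleeping regret $S$ and the global regret $R$ of an algorithm are
\begin{align*}
S&=\sup_{c_1,\dots,c_T}\ \max_{\pi}\ \E\sum_{t=1}^T\big[c_t(X_t)-c_t(\pi(X_{t-1}))\big],\\
R&=\sup_{c_1,\dots,c_T}\ \max_{v\in V}\ \E\sum_{t=1}^T\big[c_t(X_t)-c_t(v)\big].
\end{align*}
We write $R^*(s)$ for the infimum of $R$ over algorithms with $S\le s$, and $R^*$ for the infimum over all algorithms.
\end{defn}

In~\cite{walk}, a policy depends on $i$ only through the available set $\Nb(i)$. Our upper bounds cover all policies. Our lower bounds use only a policy that picks the first available node in a fixed ranking. The results thus hold under either convention.

A random walk started from its stationary distribution $p$ has expected cost $\sum_t\ip{p}{c_t}$, and this is minimized by a point mass. Hence $R$ is also the regret against the best stationary random walk.

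\section{Node Sampling by Tours}\label{sec:tours}

A walk cannot draw its nodes independently. It can, however, draw a batch of nodes in advance and visit them in a convenient order. The number of wasted steps does not grow with the size of the batch. The following lemma combines classical arguments of P\'osa~\cite{posa} and of Duchet and Meyniel~\cite{dm}.

\begin{lemma}[Short Tours]\label{lem:tour}
Any two nodes are at distance less than $2\alpha$. For any nodes $Z_1,\dots,Z_m$, with repetitions allowed, there is a closed walk of exactly $L=m+6\alpha$ steps in which $m$ steps, called marked, end at $Z_1,\dots,Z_m$ in some order.
\end{lemma}

Let $p$ be a positive distribution on $V$. To perform a \emph{$p$-tour}, draw $Z_1,\dots,Z_m$ independently from $p$, build the closed walk, and go around it once from a uniformly random one of its $L$ positions. The random starting position removes the bias that the visiting order would create when costs change over time.

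The algorithm performs tours $b=1,\dots,K$ with distributions $p_b$. Tour $b$ gives the cost estimate
\begin{equation}\label{eq:est}
\hat c_b(i)=\frac1{m\,p_b(i)}\sum_{t\text{ marked in tour }b}c_t(i)\,\one\{X_t=i\}.
\end{equation}
Let $\Phi$ consist of the $N$ constant maps $V\to V$ and the $N(N-1)$ maps that move exactly one node. Write $p\phi$ for the law of $\phi(Z)$ when $Z\sim p$. Following~\cite{sl}, define a distribution $q_b$ on $\Phi$, and then $p_b$, by
\begin{equation}\label{eq:fixed}
q_b(\phi)\propto\exp\Big(-\eta_0\sum_{a<b}\ip{p_a\phi}{\hat c_a}\Big),
\qquad p_b=\sum_{\phi\in\Phi}q_b(\phi)\,p_b\phi .
\end{equation}
The second equation asks for the stationary distribution of a stochastic matrix with positive entries. So $p_b$ exists, is unique, and is positive.

\section{Anchored Random Walk}\label{sec:anchor}

Short tours waste too many steps, and long tours react too slowly, to give a small sleeping regret. Between tours we therefore use a walk that adapts in every round.

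Each node $i$ has a positive distribution $Q_{i\cdot}$ on $\Nb(i)$, which records its preferred next node. We set $Q_{ij}=0$ for $j\notin\Nb(i)$. Given an \emph{anchor} $v\in V$ and a \emph{strength} $\rho\in[0,1]$, let $A$ be the matrix with zero row sums and
\begin{equation}\label{eq:A}
A_{ij}=Q_{ij}+\rho\,\one\{j=v\},\qquad j\ne i.
\end{equation}
It generates an irreducible chain that follows the local preferences and jumps to the anchor at rate $\rho$. Let $\nu>0$ be the distribution with $\nu A=0$.

The jumps to the anchor are not legal moves. We keep $\nu$, discard the jumps, and symmetrize the remaining flows:
\begin{equation}\label{eq:M}
w_{ij}=\frac{\nu_iQ_{ij}+\nu_jQ_{ji}}8,\qquad M_{ij}=\frac{w_{ij}}{\nu_i}\quad(j\ne i),\qquad M_{ii}=1-\sum_{j\ne i}M_{ij}.
\end{equation}
From $\nu A=0$ we get $\sum_{j\ne i}\nu_jQ_{ji}\le\nu_i\sum_{j\ne i}A_{ij}\le2\nu_i$. Therefore
\begin{equation}\label{eq:lazy}
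M_{ii}\ge\tfrac58\quad\text{and}\quad M_{ij}\ge\tfrac18Q_{ij}\qquad\text{for all }i,j.
\end{equation}
So $M$ is an irreducible transition matrix on the edges of $\mathcal G$, and it is reversible with respect to $\nu$.

A \emph{run} is an interval of rounds in which $v$ and $\rho$ stay fixed. It starts from a node drawn from the current $\nu$. In round $t$, let $Q_t,A_t,M_t$ be the current matrices and let $i=X_{t-1}$. The walk moves to $X_t=j$ with probability $M_t(i,j)$. It then sets
\begin{equation}\label{eq:Q}
Q_{ij}\leftarrow Q_{ij}\exp\big(-\eta\,c_t(j)/M_t(i,j)\big),
\end{equation}
normalizes row $i$ of $Q$, and recomputes $A$, $\nu$ and $M$.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}
Algorithm~\ref{alg} takes two integers $m\ge N$ and $J\ge1$. Its other parameters are
\begin{gather*}
L=m+6\alpha,\qquad B=JL+2\alpha,\qquad K=\lceil T/B\rceil,\qquad \bar T=KB,\qquad H=N^5\sqrt{\bar T\ln N},\\
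\eta_0=\sqrt{2\ln N/K},\qquad \eta=N^{-4}\sqrt{\ln N/\bar T},\qquad \bar\rho=\min\{1,\ H/(B\sqrt K)\}.
\end{gather*}
We set $c_t=0$ for $T<t\le\bar T$ and divide the rounds into $K$ blocks of length $B$. A block consists of $2\alpha$ initial rounds followed by $J$ \emph{windows} of length $L$. One random window $W$ is used for a tour.

The \emph{transfer rounds} of a block are its initial $2\alpha$ rounds, the $2\alpha$ rounds just before $W$, and, unless $W$ is the last window, the $2\alpha$ rounds just after $W$. The remaining rounds outside $W$ form at most two runs. Every tour and every run is thus preceded by $2\alpha$ transfer rounds. Its starting node is drawn when these rounds begin, and by Lemma~\ref{lem:tour} the learner can walk there in time.

\begin{algorithm}[h]
\caption{Anchored Random Walk with Tours}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Graph $\mathcal G$, horizon $T$, integers $m$ and $J$.
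\STATE {\bfseries Initialization:} $Q_{i\cdot}$ uniform on $\Nb(i)$ for all $i$, and $\rho_1=0$.
\FOR{$b=1$ {\bfseries to} $K$}
\STATE Compute $p_b$ from \eqref{eq:fixed}. Independently draw an anchor $v_b\sim p_b$ and a uniform window $W$.
\STATE Play the block. In $W$, perform a $p_b$-tour. In the runs, follow \eqref{eq:M} and \eqref{eq:Q} with anchor $v_b$ and strength $\rho_b$.
\STATE Compute $\hat c_b$ from \eqref{eq:est}, and let $\hat\Gamma_b=\sum_{t\text{ in the runs of block }b}c_t(X_t)-(J-1)L\ip{p_b}{\hat c_b}$.
\STATE Let $\rho_{b+1}$ be the point of $[0,\bar\rho]$ nearest to $\rho_b+\bar\rho\,\hat\Gamma_b/(B\sqrt K)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tours learn where to place the anchor, and the runs learn the local preferences $Q$, which are kept from one run to the next. The last step strengthens the anchor when the runs do worse than the tour and weakens it otherwise. When $J=1$ there are no runs.

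\subsection{Regret Guarantees}
Throughout, $C$ is an absolute constant.

\begin{theorem}[Trade-off]\label{thm:frontier}
Under Assumptions~\ref{ass:graph} and~\ref{ass:cost}, if $200N^5\sqrt{T\ln N}\le s\le\alpha^{1/3}T^{2/3}$, then
\[
\frac{T}{C\ln^{3/2}T}\sqrt{\frac\alpha s}\ \le\ R^*(s)\ \le\ C\,T\sqrt{\frac{\alpha\ln N}s}.
\]
Algorithm~\ref{alg} attains the upper bound with $m=N$ and $J=\lceil48\alpha T/(sL)\rceil$. The lower bound holds for every $s\ge\alpha$.
\end{theorem}

\begin{theorem}[Minimax Global Regret]\label{thm:minimax}
Under Assumptions~\ref{ass:graph} and~\ref{ass:cost},
\[
\frac1C\Big(\sqrt{NT}+\frac{\alpha^{1/3}T^{2/3}}{\ln T}\Big)\ \le\ R^*\ \le\ C\Big(\sqrt{NT\ln N}+(\alpha\ln N)^{1/3}T^{2/3}\Big).
\]
Algorithm~\ref{alg} attains the upper bound with $J=1$ and $m=\max\{N,\lceil(\alpha^2T/\ln N)^{1/3}\rceil\}$.
\end{theorem}

On a fixed graph, a sleeping regret of order $T^\beta$ with $\frac12\le\beta\le\frac23$ thus corresponds to an optimal global regret of $\tilde\Theta(T^{1-\beta/2})$. At $s=\alpha^{1/3}T^{2/3}$ the two theorems meet, so a larger budget gains at most logarithmic factors.

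We leave three points open. The bounds differ by logarithms. The factor $N^5$ in the smallest budget is not optimized, and below that budget we prove only the lower bound. Finally, Algorithm~\ref{alg} uses the whole graph and carries $\mathcal O(N^2)$ weights, whereas the sampler in~\cite{walk} reads only the weights of neighboring nodes. We do not know whether a rule of that kind can attain the trade-off.

\section{Proof Outline}\label{sec:outline}

Let $\E_b$ denote expectation given the history before block $b$. Let $\bar c_b$ be the average of $c_t$ over the $JL$ rounds in the windows of block $b$. We first show that the distributions $p_b$ compete with both benchmarks.

\begin{lemma}[Regret of the Tour Sampler]\label{lem:sampler}
We have $\E_b\hat c_b=\bar c_b$. For every node $v$ and policy $\pi$,
\[
\E\sum_b\big[\ip{p_b}{\bar c_b}-\bar c_b(v)\big]\le3\sqrt{K\ln N},\qquad
\E\sum_b\ip{p_b-p_b\pi}{\bar c_b}\le3N\sqrt{K\ln N}.
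\]
\end{lemma}

Next we turn to the runs. If the position had law $\nu$ given the current weights, then $Ac$ and $(M-I)c$ would have mean zero there for every cost vector $c$. We cannot assume this, because $\nu$ may change faster than the walk mixes. However, the walk lags only across cuts that carry little flow, and $A$ sends little flow across those same cuts. The next two lemmas make this precise.

\begin{lemma}[Perturbation without Mixing]\label{lem:perturb}
Fix $v$ and $\rho$, and let $F$ stand for either $A$ or $M-I$. Suppose that $Q$ and $Q'$ differ in one row only, with $|\ln(Q'_{ij}/Q_{ij})|\le\epsilon$ for $j\in\Nb(i)$. Let $M',F'$ be built from $Q'$. Then
\[
\sum_{n\ge0}\ \sup_{c\in[0,1]^V}\big\|(M')^nF'c-M^nFc\big\|_\infty\le22N^8\epsilon .
\]
\end{lemma}

\begin{lemma}[Flow Balance in a Run]\label{lem:run}
Consider a run of $n$ rounds, and condition on the history before its starting node is drawn. For $F_t=A_t$ and for $F_t=M_t-I$,
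\[
\sum_{t\text{ in the run}}\big|\E\,(F_tc_t)(X_{t-1})\big|\le22N^9\eta\,n .
\]
\end{lemma}

Lemma~\ref{lem:run} bounds a weighted sum of the sleeping regret and the regret against the anchors. The update of $\rho_b$ separates the two terms, which gives the following.

\begin{prop}[Upper Bounds]\label{prop:upper}
Algorithm~\ref{alg} satisfies
\begin{align*}
S&\le12\alpha K+3mN\sqrt{K\ln N}+69H,\\
R&\le12\alpha K+3B\sqrt{K\ln N}+91\,(H+B\sqrt K)\,\one\{J>1\}.
\end{align*}
\end{prop}

Lastly, a walk cannot pass between two nodes of an independent set without leaving the set. If all other nodes are expensive, each regret limits the number of such passages, and hence the information that the walk can collect.

\begin{prop}[Lower Bound]\label{prop:lower}
Let $d=\lfloor\log_2T\rfloor+1$. Every algorithm satisfies
\[
R\ge\frac T{512}\min\left\{1,\ \sqrt{\frac{\alpha}{d^3\,(1+4\min\{R,S\})}}\right\}.
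\]
\end{prop}

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates the theorems on several graphs, including the expanders and Erd\H os--R\'enyi graphs simulated in~\cite{walk}. The spectral gap plays no role. A bounded-degree expander is as hard as a path, while two cliques joined by one edge are as easy as any graph that is not complete. On the complete graph the problem is the ordinary bandit problem, so deleting a single edge raises the exponent of $T$ in $R^*$ from $1/2$ to $2/3$.

\begin{table}[h]
\centering
\caption{Optimal global regret up to logarithmic factors, with $s$ as in Theorem~\ref{thm:frontier}.}\label{tab}
\begin{tabular}{l|c|c|c}
Graph & $\alpha$ & $R^*$ & $R^*(s)$\\\hline
Complete graph minus an edge & $2$ & $\sqrt{NT}+T^{2/3}$ & $T/\sqrt s$\\
Two cliques joined by an edge & $2$ & $\sqrt{NT}+T^{2/3}$ & $T/\sqrt s$\\
Typical Erd\H os--R\'enyi graph, fixed edge probability & $\Theta(\log N)$ & $\sqrt{NT}+T^{2/3}$ & $T/\sqrt s$\\
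Bounded-degree expander, path, or star & $\Theta(N)$ & $N^{1/3}T^{2/3}$ & $T\sqrt{N/s}$
\end{tabular}
\end{table}

\appendix

We use the standard inequality for exponential weights (see the proof of~\cite[Theorem~3.1]{bcb}). If $y_1,y_2,\dots\in[0,\infty)^n$ and $q_t(j)\propto\exp(-\eta\sum_{k<t}y_k(j))$, then for every $j$,
\begin{equation}\label{eq:hedge}
\sum_t\big[\ip{q_t}{y_t}-y_t(j)\big]\le\frac{\ln n}\eta+\frac\eta2\sum_t\sum_lq_t(l)\,y_t(l)^2 .
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{lem:tour}.}
Alternate nodes of a shortest path form an independent set. This proves the first claim.

We build a connected set $\mathcal D$ that meets every $\Nb(i)$. Start with one node. While some node is at distance two from $\mathcal D$, add it together with an intermediate node. The first node and the nodes added at distance two are pairwise non-adjacent, so $|\mathcal D|\le2\alpha-1$ at the end. Going around a spanning tree of $\mathcal D$ gives a closed walk through $\mathcal D$ with at most $4\alpha-4$ steps.

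Now join distinct indices $a,a'\in\{1,\dots,m\}$ when $Z_{a'}\in\Nb(Z_a)$. This graph has independence number at most $\alpha$. Take a path $a_1,a_2,\dots$ in it that cannot be extended at $a_1$. All neighbors of $a_1$ lie on the path. Let $a_r$ be the last of them, with $r=1$ if there are none. Then $Z_{a_1},\dots,Z_{a_r},Z_{a_1}$ is a closed walk in $\mathcal G$, and we mark its $r$ steps. Deleting $a_1,\dots,a_r$ lowers the independence number, since $a_1$ extends every independent set of what remains. Repeating this gives at most $\alpha$ closed walks with $m$ marked steps in total.

Attach each of them to the walk through $\mathcal D$, using one step from $\mathcal D$ to its first node and one step back. The total length is at most $m+2\alpha+4\alpha-4$. Self-loops bring it to $L$.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Lemma~\ref{lem:sampler}.}
Condition on the history before block $b$ and on $W$. Each round $t\in W$ executes a uniformly random step of the closed walk. So $t$ is marked and $X_t=i$ with probability $mp_b(i)/L$. Averaging \eqref{eq:est} over $W$ gives $\E_b\hat c_b=\bar c_b$.

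The number $n_i$ of samples equal to $i$ is binomial with parameters $m$ and $p_b(i)$, and $\hat c_b(i)\le n_i/(mp_b(i))$. By Jensen's inequality and \eqref{eq:fixed},
\[
\E_b\sum_\phi q_b(\phi)\ip{p_b\phi}{\hat c_b}^2\le\E_b\sum_ip_b(i)\hat c_b(i)^2\le\sum_i\Big(\frac1m+p_b(i)\Big)\le2 .
\]
Apply \eqref{eq:hedge} with $y_b(\phi)=\ip{p_b\phi}{\hat c_b}$. Since $\ip{q_b}{y_b}=\ip{p_b}{\hat c_b}$ and $|\Phi|=N^2$,
\[
\E\sum_b\ip{p_b-p_b\phi}{\bar c_b}\le\frac{2\ln N}{\eta_0}+\eta_0K\le3\sqrt{K\ln N}\qquad\text{for all }\phi\in\Phi.
\]
Constant maps give the first bound. For the second, write $p-p\pi=\sum_{i:\pi(i)\ne i}(p-p\phi_i)$, where $\phi_i\in\Phi$ moves only $i$ and sends it to $\pi(i)$.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Lemma~\ref{lem:perturb}.}
We write $\|\cdot\|$ for the maximum norm and the operator norm it induces. Let
\[
\kappa_n=\tfrac N2\|M^n(I-M)\|,\qquad w(U)=\sum_{i\in U,\,j\notin U}w_{ij}.
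\]
Call $f\in\mathbb R^V$ \emph{$a$-balanced} if $|\sum_{i\in U}\nu_if_i|\le a\,w(U)$ for all $U\subseteq V$. By the symmetry of $w$, every $g\in\mathbb R^V$ satisfies
\begin{equation}\label{eq:cut}
\sum_{i\in U}\nu_i\,((I-M)g)_i=\sum_{i\in U,\,j\notin U}w_{ij}(g_i-g_j).
\end{equation}

\emph{Step 1: $\sum_n\kappa_n\le N^4/2$.}
By reversibility and \eqref{eq:lazy}, $M$ is diagonalizable with eigenvalues in $[\frac14,1]$. Hence $(M^n-M^{n+1})_{ij}=\sum_la_l\lambda_l^n$, with at most $N-1$ distinct positive $\lambda_l$. By Rolle's theorem, the function $x\mapsto\sum_la_l\lambda_l^x$ vanishes identically or has at most $N-2$ real zeros. So the sequence $(M^n)_{ij}\in[0,1]$ has at most $N-1$ monotone pieces, and its total variation is less than $N$. Summing over $i$ and $j$ proves the claim.

\emph{Step 2: if $f$ is $a$-balanced, then $\|M^nf\|\le a\kappa_n$.}
Taking $U=V$ gives $\nu f=0$. Since $M$ is irreducible, $f=(I-M)g$ for some $g$. Number the nodes so that $g_1\ge\dots\ge g_N$, and let $U=\{1,\dots,l\}$ with $l<N$. By \eqref{eq:cut}, $(g_l-g_{l+1})\,w(U)\le a\,w(U)$, and $w(U)>0$. Thus $g_1-g_N\le aN$. After adding a constant to $g$ we have $\|g\|\le aN/2$, and the claim follows.

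\emph{Step 3: $Fc$ is $8$-balanced for $c\in[0,1]^V$.}
Both choices of $F$ have nonnegative off-diagonal entries, zero row sums, and $\nu F=0$. The last property gives
\begin{equation}\label{eq:flow}
\sum_{i\in U}\nu_i(Fc)_i=\sum_{i\in U,\,j\notin U}\nu_iF_{ij}c_j-\sum_{i\notin U,\,j\in U}\nu_iF_{ij}c_j .
\end{equation}
For $c=\one$ the left side vanishes, so the two sums have a common value $\varphi(U)$. For $c\in[0,1]^V$ both lie in $[0,\varphi(U)]$. If $F=M-I$, then $\varphi(U)=w(U)$. If $F=A$, then one of the two sums has no term with $j=v$, and in that sum $\nu_iA_{ij}=\nu_iQ_{ij}\le8w_{ij}$. In both cases $\varphi(U)\le8w(U)$.

\emph{Step 4: interpolation.}
The matrices $A$ and $M$ depend only on the off-diagonal entries of $Q$. Replace the positive ones by $Q_{ij}^{1-\tau}(Q'_{ij})^{\tau}$ for $\tau\in[0,1]$. By H\"older's inequality their sum in each row is at most $1$, so Steps 1--3 hold for every $\tau$. A dot denotes the derivative in $\tau$.

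For $j\neq i$ we have $|\dot Q_{ij}|\le\epsilon Q_{ij}$ and $|\dot A_{ij}|\le\epsilon A_{ij}$. The Markov chain tree theorem~\cite{tree} states that $\nu_l$ is proportional to the sum, over spanning trees directed toward $l$, of the product of the entries of $A$ along the tree. Each product has at most one factor from the row that changes. Hence
\begin{equation}\label{eq:der}
|\dot\nu_i|\le2\epsilon\nu_i,\qquad|\dot w_{ij}|\le3\epsilon w_{ij},\qquad\Big|\frac d{d\tau}(\nu_iF_{ij})\Big|\le3\epsilon\,\nu_iF_{ij}\qquad(j\ne i).
\end{equation}

Let $D=\mathrm{diag}(\nu)$ and $\Theta=D^{-1}\dot D$, so that $\|\Theta\|\le2\epsilon$. Let $\Lambda=D(I-M)$, so that $(\Lambda g)_i=\sum_{j\ne i}w_{ij}(g_i-g_j)$. Fix $c\in[0,1]^V$ and put
\[
f_n=M^nFc,\qquad u_n=D^{-1}\frac d{d\tau}(Df_n)=\dot f_n+\Theta f_n .
\]
Steps 2 and 3 give $\|f_n\|\le8\kappa_n$. Differentiating \eqref{eq:flow} and using \eqref{eq:der} shows that $u_0$ is $48\epsilon$-balanced. Differentiating $Df_{n+1}=Df_n-\Lambda f_n$ gives
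\[
u_{n+1}=Mu_n+r_n,\qquad r_n=(I-M)\Theta f_n-D^{-1}\dot\Lambda f_n .
\]
By \eqref{eq:cut}, the first term of $r_n$ is $4\epsilon\|f_n\|$-balanced. By the same identity with $\dot w$ in place of $w$, the second is $6\epsilon\|f_n\|$-balanced. So $r_n$ is $80\epsilon\kappa_n$-balanced. Applying Step 2 to $u_n=M^nu_0+\sum_{l<n}M^{n-1-l}r_l$, we get
\[
\|\dot f_n\|\le\|u_n\|+2\epsilon\|f_n\|\le64\epsilon\,\kappa_n+80\epsilon\sum_{l<n}\kappa_l\,\kappa_{n-1-l}.
\]
The right side does not depend on $c$. By Step 1, its sum over $n$ is at most $(32N^4+20N^8)\epsilon\le22N^8\epsilon$. Integrating over $\tau$ completes the proof.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Lemma~\ref{lem:run}.}
Number the rounds of the run $1,\dots,n$, so that $X_0$ has the stationary law of $M_1$. The update \eqref{eq:Q} in round $k$, with its normalization, changes one row by factors in $[e^{-\epsilon_k},e^{\epsilon_k}]$. Here $\epsilon_k=\eta\,c_k(X_k)/M_k(X_{k-1},X_k)$, so $\E\epsilon_k\le\eta N$. For $k\le t$ define
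\[
a_{k,t}=\E\,(M_k^{t-k}F_kc_t)(X_{k-1}).
\]
Stationarity and $\nu F=0$ give $a_{1,t}=0$, and $a_{t,t}$ is the quantity to be bounded. Given the past, $X_k$ has law $M_k(X_{k-1},\cdot)$, and $c_t$ is deterministic. So for $k<t$ we also have $a_{k,t}=\E\,(M_k^{t-k-1}F_kc_t)(X_k)$. It follows that
\[
|a_{k+1,t}-a_{k,t}|\le\E\,\big\|M_{k+1}^{t-k-1}F_{k+1}c_t-M_k^{t-k-1}F_kc_t\big\|_\infty .
\]
For fixed $k$, Lemma~\ref{lem:perturb} bounds the sum of the right side over $t>k$ by $22N^8\E\epsilon_k\le22N^9\eta$. Summing over $k$ gives $\sum_t|a_{t,t}|\le22N^9\eta n$.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Proposition~\ref{prop:upper}.}
\emph{Runs.} Let $\mathcal R$ be the set of all run rounds, and $\mathcal R_b$ those in block $b$. Define
\[
S_{\rm run}(\pi)=\E\sum_{t\in\mathcal R}\big[c_t(X_t)-c_t(\pi(X_{t-1}))\big],\qquad
\Gamma_b=\sum_{t\in\mathcal R_b}\big[c_t(X_t)-c_t(v_b)\big].
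\]
Row $i$ of $Q$ follows exponential weights with losses $y_t(j)=\one\{X_{t-1}=i,X_t=j\}\,c_t(j)/M_t(i,j)$ for $t\in\mathcal R$. Given the past and $X_{t-1}=i$, the mean of $y_t(j)$ is $c_t(j)$. By \eqref{eq:lazy}, the mean of $\sum_jQ_t(i,j)y_t(j)^2$ is at most $8N$. Summing \eqref{eq:hedge} over the rows gives
\begin{equation}\label{eq:rows}
\E\sum_{t\in\mathcal R}\big[(Q_tc_t)(X_{t-1})-c_t(\pi(X_{t-1}))\big]\le\frac{N\ln N}\eta+4\eta N\bar T\le2H .
\end{equation}
The conditional mean of $c_t(X_t)$ is $(M_tc_t)(X_{t-1})$, and \eqref{eq:A} gives the identity
\[
Mc-Qc+\rho\,(Mc-c(v)\one)=(1+\rho)(M-I)c-Ac .
\]
Apply Lemma~\ref{lem:run} to both terms on the right in each run, and note that $22N^9\eta\bar T=22H$. Adding \eqref{eq:rows}, we obtain
\begin{equation}\label{eq:joint}
S_{\rm run}(\pi)+\E\sum_b\rho_b\Gamma_b\le68H .
\end{equation}
For the identity policy, Lemma~\ref{lem:run} with $F_t=M_t-I$ also gives $S_{\rm run}(\mathrm{id})\ge-22H$.

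\emph{Strength of the anchor.} The runs lie in the windows other than $W$, and $v_b$ is drawn independently of $W$. So $\E_b\sum_{t\in\mathcal R_b}c_t(v_b)\le(J-1)L\ip{p_b}{\bar c_b}$, which means that $\E_b\hat\Gamma_b\le\E_b\Gamma_b$. Also $|\hat\Gamma_b|\le B$, because $\ip{p_b}{\hat c_b}$ is an average of $m$ costs.

The update of $\rho_b$ is online gradient ascent~\cite{zink} with step $\gamma=\bar\rho/(B\sqrt K)$. For $r\in[0,\bar\rho]$ it satisfies $(\rho_{b+1}-r)^2\le(\rho_b-r)^2+2\gamma(\rho_b-r)\hat\Gamma_b+\gamma^2B^2$. Summing over $b$ gives $\sum_b(r-\rho_b)\hat\Gamma_b\le\bar\rho B\sqrt K\le H$. Since $\rho_b\ge0$ is known before block $b$, \eqref{eq:joint} now yields
\[
S_{\rm run}(\pi)+r\,\E\sum_b\hat\Gamma_b\le69H\qquad\text{for all }\pi\text{ and all }r\in[0,\bar\rho].
\]
Take first $r=0$, and then $r=\bar\rho$ with $\pi=\mathrm{id}$. This gives
\begin{equation}\label{eq:sep}
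S_{\rm run}(\pi)\le69H,\qquad\E\sum_b\hat\Gamma_b\le\frac{91H}{\bar\rho}\le91\,(H+B\sqrt K).
\end{equation}

\emph{Tours and transfers.} Condition on the history before block $b$ and on $W$. For $t\in W$, each of $X_{t-1}$ and $X_t$ is a uniformly random position of the closed walk. The law of each is therefore at least $(m/L)p_b$ at every node. Averaging over $W$,
\begin{equation}\label{eq:tours}
\E_b\sum_{t\in W}c_t(X_t)\le m\ip{p_b}{\bar c_b}+6\alpha,\qquad
\E_b\sum_{t\in W}c_t(\pi(X_{t-1}))\ge m\ip{p_b\pi}{\bar c_b}.
\end{equation}
There are at most $6\alpha K$ transfer rounds. The bound on $S$ follows from \eqref{eq:sep}, \eqref{eq:tours} and Lemma~\ref{lem:sampler}. For $R$, the definition of $\hat\Gamma_b$, \eqref{eq:tours} and $m\le L$ give
\[
\E\sum_tc_t(X_t)\le12\alpha K+JL\,\E\sum_b\ip{p_b}{\bar c_b}+\E\sum_b\hat\Gamma_b .
\]
Subtract $\sum_tc_t(v)\ge JL\sum_b\bar c_b(v)$, and apply Lemma~\ref{lem:sampler} and \eqref{eq:sep}. If $J=1$, then $\hat\Gamma_b=0$ for all $b$.\hfill$\square$

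\vspace{1em}
\noindent\textbf{Proof of Proposition~\ref{prop:lower}.}
We use the multi-scale random walk of~\cite{ddkp}. Let $t^-$ be $t$ minus the largest power of two that divides $t$. Put $\zeta_0=0$ and $\zeta_t=\zeta_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians with standard deviation $\sigma=1/(16d)$. Each $\zeta_t$ is a sum of at most $d$ of them, so
\[
\Pr\big(\max_t|\zeta_t|>\tfrac14\big)\le2Te^{-8d}\le\tfrac18 .
\]
The intervals $(t^-,t]$ have at most $d$ different lengths, and those of equal length are disjoint. So each round lies in at most $d$ of them.

Let $\mathcal I$ be an independent set of size $\alpha$. Put $z=\min\{R,S\}$ and
\[
\epsilon=\min\left\{\frac14,\ \frac1{32}\sqrt{\frac\alpha{d^3(1+4z)}}\right\}.
\]
For $u\in\mathcal I$, let $\mathbb P^u$ be the law of the game with costs
\[
c_t(i)=1\quad(i\notin\mathcal I),\qquad c_t(i)=\tfrac12\,\mathrm{clip}\big(\tfrac12+\zeta_t-\epsilon\one\{i=u\}\big)\quad(i\in\mathcal I),
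\]
where clip is the projection onto $[0,1]$. Let $\mathbb P^0$ be the law with $\epsilon$ replaced by $0$. These costs are drawn before the walk starts, so the expected regrets under each law are at most $R$ and $S$.

Let $O$ count the rounds with $X_t\notin\mathcal I$. Under $\mathbb P^0$, all nodes of $\mathcal I$ have the same cost, which is at most $\frac12$. Since $\mathcal I$ is maximal, it meets every $\Nb(i)$, so a ranking that lists $\mathcal I$ first always selects a node of $\mathcal I$. Comparing with this ranking, and with a fixed node of $\mathcal I$, gives $\E^0O\le2z$.

Put $\chi^u_0=0$ and $\chi^u_t=\one\{X_t=u\}$ for $t\ge1$, and let $n_u=\sum_t|\chi^u_t-\chi^u_{t-1}|$. As $\mathcal I$ is independent, each change after the first round is a step into or out of $V\setminus\mathcal I$. Hence $\sum_{u\in\mathcal I}n_u\le1+2O$.

Fix $u$. Let $Y_t=\zeta_t-\epsilon\chi_t^u$ under $\mathbb P^u$, and $Y_t=\zeta_t$ under $\mathbb P^0$. The observed cost is the same function of $(X_t,Y_t)$ under both laws. Given the learner's random seed and $Y_1,\dots,Y_{t-1}$, the variable $Y_t$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{t^-}$ under $\mathbb P^0$ and $Y_{t^-}-\epsilon(\chi^u_t-\chi^u_{t^-})$ under $\mathbb P^u$. The means differ in at most $dn_u$ rounds. By the chain rule, the relative entropy of the law of the seed and $Y$ under $\mathbb P^0$, with respect to that under $\mathbb P^u$, is at most
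\[
\frac{\epsilon^2d}{2\sigma^2}\,\E^0n_u=128\,\epsilon^2d^3\,\E^0n_u .
\]
Let $\delta_u$ be the total variation distance between these laws. Pinsker's and Jensen's inequalities give
\[
\frac1\alpha\sum_{u\in\mathcal I}\delta_u\le8\epsilon\sqrt{d^3(1+4z)/\alpha}\le\frac14 .
\]
Let $T_u$ be the number of visits to $u$. Then $\E^uT_u\le\E^0T_u+T\delta_u$, and the right side has average at most $T/\alpha+T/4\le3T/4$. Choose $u$ with $\E^uT_u\le3T/4$. Under $\mathbb P^u$, node $u$ is always a cheapest node. If $\max_t|\zeta_t|\le\frac14$, every other node costs at least $\epsilon/2$ more in each round. Therefore $R\ge\frac\epsilon2(\frac T4-\frac T8)=\epsilon T/16$.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Theorem~\ref{thm:frontier}.}
If $S\le s$ and $s\ge\alpha$, Proposition~\ref{prop:lower} gives $R\ge\frac T{512}\sqrt{\alpha/(5d^3s)}$. This is the lower bound.

For the upper bound, $s\le\alpha^{1/3}T^{2/3}$ is equivalent to $s\le T\sqrt{\alpha/s}$, and it implies $\alpha T/s\ge\sqrt{\alpha s}\ge9N$. Since $L+2\alpha\le9N$, our choice of $J$ gives
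\[
48\alpha T/s\le B\le49\alpha T/s\le T .
\]
Hence $\bar T\le2T$ and $K\le2T/B\le s/(24\alpha)$. Moreover, $3N^2\sqrt{K\ln N}\le H\le\sqrt2\,s/200$. Proposition~\ref{prop:upper} gives $S\le s/2+70H\le s$. In its bound on $R$, the terms $\alpha K$ and $H$ are at most $s\le T\sqrt{\alpha/s}$, and $B\sqrt K=\sqrt{B\bar T}\le10\,T\sqrt{\alpha/s}$.\hfill$\square$

\vspace{1em}
\noindent\textbf{Proof of Theorem~\ref{thm:minimax}.}
Every algorithm for the $N$-armed bandit has worst-case regret at least $\frac1{20}\min\{\sqrt{NT},T\}$~\cite[Theorem~5.1]{auer}. A walk is such an algorithm, so $R\ge\sqrt{NT}/20$, and in particular $1+4R\le24R$. Proposition~\ref{prop:lower} then gives $R\ge T/512$ or $R^3\ge\alpha T^2/(24\cdot512^2d^3)$. Since $T\ge\alpha$, the lower bound follows in both cases.

For the upper bound, we have $m\le T$ and $m\le B\le9m$, so $K\le2T/m$. Proposition~\ref{prop:upper} with $J=1$ gives $R\le24\alpha T/m+39\sqrt{mT\ln N}$. Substituting the value of $m$ completes the proof.\hfill$\square$

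\end{document}
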